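# Computing Relational Joins with R-GNNs: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

R-GNN[$t$] is a relational graph neural network that embeds pairs of objects and uses a parameter $t$ to limit which pairs communicate. Ståhlberg, Bonet, and Geffner state that every finite collection of $C_3$-relational joins is computed by such a network. In this generality the statement is false: it fails for a join with one quantifier on a structure with two objects. In this work, we identify the collections for which the statement is true and give a short, elementary proof for all of them. The proof treats embeddings as sets of formulas, max aggregation as union, and MLPs as finite tables. The same construction computes all joins, within the announced dimension and number of layers, when the structures have bounded diameter or all composition atoms are supplied.

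## Introduction

General policies for planning often need features that compose two relations. A key opens a lock, for instance, when there is a shape that both of them have. Ståhlberg, Bonet, and Geffner (2025), abbreviated SBG, designed R-GNN[$t$] to learn such features without embedding triplets of objects. Their main theorem makes the following assertion.

> **Join claim.** For each finite collection $\mathcal D$ of $C_3$-relational joins, one can choose $t$, an embedding dimension $k$, and a number of layers $L$ so that some R-GNN[$t$] network computes $\mathcal D$.

SBG add that $t$ is the largest quantifier depth in $\mathcal D$, and that $k$ and $L$ are at most the total and the largest number of subformulas of its joins. The paper contains no proof, and we know of none elsewhere.

The claim cannot be proved as printed. Negation lets a join relate objects that are arbitrarily far apart, while the network sends messages only to pairs of nearby objects.

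In this paper, we prove the claim in every case in which it holds. A single construction evaluates any join with its quantifiers restricted to nearby objects. It has two kinds of message and one update rule, and it is verified by one induction. We then show that this construction suffices for every join that any R-GNN[$t$] network can compute. No external result is used in these proofs.

After related work and background, we present the counterexample, the construction, and the corrected theorem. An example and a discussion of the aggregation function follow.

## Related Work

**From formulas to networks.** The closest earlier argument is the translation of graded modal logic into GNNs by Barceló et al. (2020), from which we take the idea of one coordinate per subformula. The simplest version that we know is the one for max aggregation in the survey of Kuusisto and Lutz (2026, Theorem 8). It specifies ReLU weight matrices connective by connective. Other activations are handled by universal approximation (their Theorem 10), which suffices for threshold classifiers, whereas the join claim asks for an exact value. Related results hold for template GNNs (Luo and Virtema 2026) and homomorphism networks (ten Cate et al. 2026). Our proof needs neither weights for the individual connectives nor approximation errors. Its use of one round per level of quantification is familiar from distributed computing (Hella et al. 2015).

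**Finite tables.** It is known that a max-GNN encounters only finitely many vectors (Kuusisto and Lutz 2026) and that one hidden layer interpolates finite data exactly (Pinkus 1999). We prove the case we need with the triangular matrix argument of Zhang et al. (2017).

**Limits of message passing.** Barceló et al. (2020) observed that locality keeps ordinary GNNs from expressing all of $C_2$, and our counterexample is an analogue for pairs. Zhou et al. (2023) study distance-restricted networks on pairs. Deriving locality from invariance under disjoint unions is a standard theme in finite model theory (Otto 2004). Khalife and Tonelli-Cueto (2024) prove limits on uniform expressivity for certain Pfaffian activations, and Theorem 7 is in the same spirit.

## Background

We recall the architecture and the joins, and fix some conventions.

### The Networks R-GNN[$t$]

Let $\sigma$ be a finite relational language and $\mathcal A$ a finite $\sigma$-structure with universe $U$. Two objects are adjacent if they occur together in a true atom. Distances and connected components refer to this graph.

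SBG add an atom $\mathrm{Obj}(u)$ for each object, let $R_1$ consist of the pairs that share an atom, and obtain $R_{t+1}$ by composing $R_t$ with itself. Thus
$$R_t=\{\langle u,v\rangle \mid \mathrm{dist}(u,v)\le 2^{t-1}\}\qquad (t\ge1).$$
We also put $R_0=\emptyset$ and $R_*=U^2$. The extra value $t=*$ gives the baseline that SBG call R-GNN$_2$.

The network embeds the pairs in $U^2$, and its input has two kinds of atoms.

- Each true atom $p(u_1,\dots,u_m)$, including the Obj atoms, is *lifted* to a $p$-atom over the $m^2$ pairs $\langle u_i,u_j\rangle$. For example, $P(u,v)$ becomes $P(\langle u,u\rangle,\langle u,v\rangle,\langle v,u\rangle,\langle v,v\rangle)$.
- There is an atom $\triangle(\langle u,w\rangle,\langle w,v\rangle,\langle u,v\rangle)$ whenever $\langle u,w\rangle,\langle w,v\rangle\in R_t$. In this case we say that $w$ is *permitted* for $\langle u,v\rangle$.

Every pair $e$ starts with $\mathbf f_0(e)=0\in\mathbb R^k$. In each of the $L$ layers, every $p$-atom applies $\mathrm{MLP}_p$ to the embeddings of its arguments and sends one message to each argument position. Then
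$$\mathbf f_{i+1}(e)=\mathbf f_i(e)+\mathrm{MLP}_U\bigl(\mathbf f_i(e),\,B_i(e)\bigr),\tag{1}$$
where $B_i(e)$ is the aggregate of the messages sent to $e$, taken to be $0$ if there are none. All layers share their weights. An MLP consists of an affine map, the activation $\mathrm{mish}(s)=s\tanh(\ln(1+e^s))$, and another affine map. Its hidden width is not prescribed.

SBG list max, sum, and smooth max as aggregation functions, and implement the last. We use componentwise max. Theorem 7 shows that the other two cannot give exact outputs on structures of all sizes.

### Relational Joins

We write joins in the notation of the calculus of relations (Tarski 1941).

**Definition 1 (Joins).** An *atomic formula* $a$ is $x=y$, $P(x,y)$, or $P(y,x)$, for a binary symbol $P\in\sigma$. The *joins* are generated by
$$\varphi::=a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\circ\varphi,$$
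where the *composition* $(\alpha\circ\beta)(x,y)$ means $\exists z[\alpha(x,z)\wedge\beta(z,y)]$. The *depth* of $\varphi$ is its quantifier depth, and $|\varphi|$ is its number of subformula occurrences.

This covers the class $\mathcal J_3$ of SBG, whose quantified formulas have the form $\exists z[\alpha(x,z)\wedge\beta(y,z)]$. Such a formula is $\alpha\circ\beta^-$, where the converse $\beta^-$ is obtained by reversing every atomic formula and every composition in $\beta$. The translation increases neither size nor depth.

Equality is our addition. It also accommodates a reading of $\mathcal J_3$ in which variables may be identified, since $\varphi(x,x)$ is equivalent to $(\varphi\wedge x{=}y)\circ(x{=}y\vee x{\ne}y)$.

Let $\mathcal A^\varphi$ be the set of pairs that satisfy $\varphi$. A network *computes* $\varphi$ if it has a coordinate $j$ such that, on every structure, $\mathbf f_L(e)_j=1$ iff $e\in\mathcal A^\varphi$. It computes $\mathcal D$ if it computes each member of $\mathcal D$.

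## A Counterexample

**Theorem 2 (Failure of the Join Claim).** For no integer $t$ does an R-GNN[$t$] network compute
$$\varphi(x,y)=\exists z[P(x,z)\wedge\neg P(y,z)],$$
whatever its aggregation and combination functions.

*Proof.* Let $U=\{a,b\}$, with $P(a,a)$ the only true atom. Then $\varphi(a,b)$ is true and $\varphi(b,a)$ is false. Neither $\langle a,b\rangle$ nor $\langle b,a\rangle$ occurs in an input atom, so both pairs have the same embedding in every layer. ∎

Assuming connectivity does not help. On the directed path $0\to1\to\dots\to n$ with $n>2^t$, the same argument applies to $\langle0,n\rangle$ and $\langle n,0\rangle$.

## Embeddings as Sets of Formulas

We first dispose of the weights.

**Lemma 3 (Finite Tables).** Every function from a finite subset of $\mathbb R^n$ to $\mathbb R^m$ is computed exactly by an MLP.

*Proof.* Choose a linear functional $\ell$ that is injective on the subset. Order its points $x_1,\dots,x_r$ and choose thresholds so that
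$$b_1<\ell(x_1)<b_2<\dots<b_r<\ell(x_r).$$
As $c\to\infty$, we have $\mathrm{mish}(cs)/c\to\max(s,0)$. Hence the matrix with entries $\mathrm{mish}(c(\ell(x_i)-b_j))/c$ tends to a triangular matrix with positive diagonal, and it is invertible for large $c$. Take the $r$ hidden units $\mathrm{mish}(c(\ell(x)-b_j))$ and solve a linear system for the output weights. ∎

Define $\mathcal A^\varphi_t$ like $\mathcal A^\varphi$, except that every composition must use a permitted witness:
$$\langle u,v\rangle\in\mathcal A_t^{\alpha\circ\beta}\iff \langle u,w\rangle\in\mathcal A_t^\alpha\text{ and }\langle w,v\rangle\in\mathcal A_t^\beta\text{ for some }w\text{ permitted for }\langle u,v\rangle.\tag{2}$$

**Theorem 4 (Evaluation of Joins).** Let $\mathcal D$ be a finite collection of joins of maximum depth $q$. There is a network with
$$k\le\sum_{\varphi\in\mathcal D}|\varphi|,\qquad L=q+1\le\max_{\varphi\in\mathcal D}|\varphi|,\tag{3}$$
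that has, for each $\varphi\in\mathcal D$, an output coordinate equal to the indicator of $\mathcal A_t^\varphi$, for every $\mathcal A$ and every $t$, including $t=*$.

*Proof.* Take one coordinate for each member of the set $\Phi$ of subformulas of $\mathcal D$. Then 0/1 vectors are subsets of $\Phi$, and max is union.

Call atomic formulas and compositions *basic*. Every member of $\Phi$ is a Boolean combination of its outermost basic subformulas. For $B\subseteq\Phi$, let $\mathrm{ev}(B)$ be the set of members of $\Phi$ that evaluate to true when the true basic formulas are exactly those in $B$. By Lemma 3, there are MLPs for the following tables.

- A lifted binary $P$-atom sends $\{P(x,y)\}\cap\Phi$ to its second argument and $\{P(y,x)\}\cap\Phi$ to its third. An Obj atom sends $\{x=y\}\cap\Phi$.
- A $\triangle$-atom whose arguments have embeddings $X,Y,Z$ sends $\{\alpha\circ\beta\in\Phi\mid\alpha\in X,\ \beta\in Y\}$ to its third argument.
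- $\mathrm{MLP}_U(X,B)$ is the vector difference $\mathrm{ev}(B)-X$.

All other messages are empty. The update (1) becomes $\mathbf f_{i+1}(e)=\mathrm{ev}(B_i(e))$, so all embeddings remain subsets of $\Phi$.

We show by induction on $i\ge0$ that, for $\varphi\in\Phi$ of depth at most $i$,
$$\varphi\in\mathbf f_{i+1}(e)\iff e\in\mathcal A_t^\varphi.$$
By the definition of ev, it suffices to show that a basic $\varphi$ of depth at most $i$ lies in $B_i(e)$ iff $e\in\mathcal A^\varphi_t$. For atomic formulas this is the first rule. By the second rule, $\alpha\circ\beta\in B_i(\langle u,v\rangle)$ iff some permitted $w$ has $\alpha\in\mathbf f_i(\langle u,w\rangle)$ and $\beta\in\mathbf f_i(\langle w,v\rangle)$. Since $\alpha$ and $\beta$ have depth at most $i-1$, the induction hypothesis turns this condition into (2). ∎

The tables can make the hidden layers exponentially wide, which the join claim allows but which is easy to avoid. Let $\mathrm{MLP}_U$ evaluate only the top connective of each non-basic formula, reading the operands from $X$. Every output coordinate of every MLP then depends on at most three bits, so Lemma 3, applied coordinatewise, gives width at most $8k$. The induction now runs over the height of formulas, and $L\le\max|\varphi|$ still suffices.

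## The Corrected Theorem

It remains to determine when permitted witnesses are enough.

**Definition 5 (Guarded and Local Joins).** The *guarded* joins are generated from atomic formulas by $\wedge$, $\vee$, $\circ$, and conjunction with a negated atomic formula. A join $\varphi$ is *local* if both of the following hold.

- **(L1)** If $u$ and $v$ lie in one component $\mathcal C$ of a structure $\mathcal A$, then $\mathcal A\models\varphi(u,v)$ iff $\mathcal C\models\varphi(u,v)$.
- **(L2)** There is a single truth value that $\varphi(u,v)$ takes, in every structure, whenever $u$ and $v$ lie in different components.

For example, every join without negation is guarded. The joins $\neg P(x,y)$ and $P(x,y)\wedge\exists z[P(x,z)\wedge\neg P(y,z)]$ are local but not guarded. The join in Theorem 2 violates (L2).

**Theorem 6 (Computation of Joins).** Let $\mathcal D$ be a finite collection of joins of maximum depth $q$.

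1. With the bounds (3), $\mathcal D$ is computed by an R-GNN$_2$ network on all structures, and by an R-GNN[$t$] network, for $t\ge1$, on all structures of diameter at most $2^{t-1}$.
2. If its joins are guarded, $\mathcal D$ is computed on all structures by an R-GNN[$q$] network with the bounds (3).
3. $\mathcal D$ is computed on all structures by an R-GNN[$t$] network for some integer $t$ **if and only if** its joins are local. The "only if" direction holds for arbitrary aggregation and combination functions.

*Proof.* **Part 1.** Here $R_t=U^2$, so $\mathcal A_t^\varphi=\mathcal A^\varphi$ and Theorem 4 applies.

**Part 2.** A guarded join of depth $j$ holds only on pairs at distance at most $2^j$. Indeed, atomic formulas give distance at most 1, the connectives preserve the bound, and a composition adds two distances of at most $2^{j-1}$. In every subformula $\alpha\circ\beta$ of $\mathcal D$, both $\alpha$ and $\beta$ are guarded and have depth at most $q-1$. Every witness is therefore permitted for $t=q$. Thus $\mathcal A^\varphi_q=\mathcal A^\varphi$, and Theorem 4 applies.

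**Part 3, only if.** The objects in any input atom belong to a single component. A pair within a component $\mathcal C$ thus gets the same embedding on input $\mathcal A$ as on input $\mathcal C$, which gives (L1). A pair across components gets no messages, so its embedding depends only on the network, which gives (L2).

**Part 3, if.** Suppose each join in $\mathcal D$ has at most $m$ occurrences of $\circ$, and choose $t$ with $2^{t-1}\ge m+1$. Let $\delta$ be the conjunction of the negations of all atomic formulas. Fix $\varphi\in\mathcal D$.

For $W\subseteq U$, let $\mathcal A[W]$ be the structure on $W$ that inherits the binary relations of $\mathcal A$ and has all other relations empty. Since negation is applied only to atomic formulas, allowing more witnesses preserves truth. Hence
$$\mathcal A_t^\varphi\subseteq\mathcal A^\varphi,\qquad \mathcal A[W]^\varphi\subseteq\mathcal A^\varphi,\qquad \mathcal A[W]^\varphi\subseteq\mathcal A_t^\varphi\ \text{ if } W^2\subseteq R_t.\tag{4}$$

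Let $\langle u,v\rangle\in\mathcal A^\varphi$. Descend through $\varphi$, following both sides of each conjunction, a true side of each disjunction, and both sides of each composition after choosing a witness. Together with $u$ and $v$, the witnesses form a set $W$ of at most $m+2$ objects with $\mathcal A[W]\models\varphi(u,v)$. There are two cases.

- If $u$ and $v$ lie in one component $C$ of $\mathcal A[W]$, then $\mathcal A[C]\models\varphi(u,v)$ by (L1). Distances within $C$ are at most $m+1$, so $\langle u,v\rangle\in\mathcal A_t^\varphi$ by (4).
- Otherwise, $\delta(u,v)$ holds and the value in (L2) is *true*.

If the value in (L2) is *false*, it follows that $\mathcal A^\varphi=\mathcal A^\varphi_t$. If it is *true*, every pair $\langle u,v\rangle$ that satisfies $\delta$ satisfies $\varphi$ in the disconnected structure $\mathcal A[\{u,v\}]$, and hence in $\mathcal A$ by (4). In that case $\mathcal A^\varphi=\mathcal A_t^{\varphi\vee\delta}$. Apply Theorem 4 to $\mathcal D$, with $\varphi$ replaced by $\varphi\vee\delta$ whenever the value is *true*. ∎

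Part 2 recovers all three parameters announced by SBG. Part 3 shows that the join claim holds for no collection beyond those covered here. Its parameters are $L=q+1$, $t=1+\lceil\log_2(m+1)\rceil$, and at most $O(|\sigma|+|\mathcal D|)$ coordinates beyond (3).

Part 1 also gives a simple repair of the architecture. If a dummy binary predicate that holds on all pairs is added to the input, then R-GNN[1] computes every join, at the cost of a cubic number of $\triangle$-atoms.

## Example: Grid Navigation

The application that SBG make to Navig-xy is unaffected by the counterexample. The objects in this domain are the coordinate values in $X\cup Y$, and an atom $\mathrm{Cell}(x,y)$ marks each pair in $X\times Y$. The cells with an $i$-step walk to the goal are defined by
$$\varphi_0=\mathrm{At}_g,\qquad \varphi_{i+1}=\neg\mathrm{Blocked}\wedge\bigl((\mathrm{Adj}_X\circ\varphi_i)\vee(\varphi_i\circ\mathrm{Adj}_Y)\bigr),$$
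where $\mathrm{Adj}_X$ and $\mathrm{Adj}_Y$ are the symmetric closures of the two successor relations.

Each $\varphi_i$ holds only on cells, which belong to $R_1$, as do the pairs in $\mathrm{Adj}_X$ and $\mathrm{Adj}_Y$. Every witness is therefore permitted for $t=1$, and the network of Theorem 4 computes $\varphi_0,\dots,\varphi_q$ on these instances with $q+1$ layers.

## On the Choice of Aggregation

We finally justify the use of max. We take smooth max to be $\lambda^{-1}\ln\sum_i e^{\lambda s_i}$ for a fixed $\lambda>0$.

The next proof is the only one that uses an external result, and none of the preceding proofs depends on it. By Wilkie (1996), every subset of $\mathbb R$ that is first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

**Theorem 7 (Sum and Smooth Max).** With Mish MLPs and sum or smooth-max aggregation, no network computes the guarded join $\psi(x,y)=\exists z[P(x,z)\wedge P(y,z)]$, for any $t$, including $t=*$.

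*Proof.* Interpret $P$ as inequality on $n\ge2$ objects, and leave the other relations empty. A pair of distinct objects satisfies $\psi$ iff $n\ge3$. By symmetry, layer $i$ has one embedding $g_i(n)$ for diagonal pairs and one embedding $h_i(n)$ for all other pairs.

The input contains all $\triangle$-atoms, or none if $t=0$. Group the messages to a pair by predicate, argument position, and pattern of equalities among the objects. Each group consists of $1$, $n-1$, or $n-2$ equal messages, and some group has size 1.

Using these multiplicities as weights in the sum, or in the sum of exponentials, defines $g_i(n)$ and $h_i(n)$ for all real $n\ge2$. All logarithms have positive arguments. By induction on $i$, these functions are continuous on $[2,\infty)$, analytic on $(2,\infty)$, and definable in $(\mathbb R,+,\cdot,<,\exp)$.

Suppose coordinate $j$ computes $\psi$. Then $h_L(n)_j=1$ for all integers $n\ge3$. By Wilkie's theorem this equality holds on an interval, by analyticity on $(2,\infty)$, and by continuity at $n=2$. But $\psi$ is false on distinct objects when $n=2$. ∎

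The obstruction concerns exact outputs on structures of unbounded size. If the number of objects is bounded, Theorem 4 and the constructions in Theorem 6 work with either aggregation and the same $t$, $k$, and $L$. Each pair then receives at most some number $M$ of messages. Scale all messages by a constant $K>\lambda^{-1}\ln M$. An aggregated coordinate is at least $K$ iff some message is nonzero in that coordinate. Only finitely many aggregates occur, so Lemma 3 lets $\mathrm{MLP}_U$ recover the union before applying ev.

## Conclusions

The join claim is false as stated, and it holds exactly for collections of local joins. All the positive results come from one network, in which atoms send the formulas they witness, aggregation takes the union, and the update evaluates the Boolean connectives. This network computes guarded joins with the parameters announced by SBG, and it computes all joins once all composition atoms are present. We have not determined the least value of $t$ needed for a local join that is not guarded.

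## References

Barceló, P.; Kostylev, E. V.; Monet, M.; Pérez, J.; Reutter, J.; and Silva, J. P. 2020. The Logical Expressiveness of Graph Neural Networks. In *ICLR*.

Hella, L.; Järvisalo, M.; Kuusisto, A.; Laurinharju, J.; Lempiäinen, T.; Luosto, K.; Suomela, J.; and Virtema, J. 2015. Weak Models of Distributed Computing, with Connections to Modal Logic. *Distributed Computing*, 28(1).

Khalife, S.; and Tonelli-Cueto, J. 2024. Is Uniform Expressivity Too Restrictive? Towards Efficient Expressivity of Graph Neural Networks. arXiv:2410.01910.

Kuusisto, A.; and Lutz, C. 2026. Where Modal Logic Meets Machine Learning: Graph Neural Networks. arXiv:2612.02011.

Luo, H.; and Virtema, J. 2026. Unifying Approach to Uniform Expressivity of Graph Neural Networks. arXiv:2602.18409.

Otto, M. 2004. Modal and Guarded Characterisation Theorems over Finite Transition Systems. *Annals of Pure and Applied Logic*, 130.

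Pinkus, A. 1999. Approximation Theory of the MLP Model in Neural Networks. *Acta Numerica*, 8.

Ståhlberg, S.; Bonet, B.; and Geffner, H. 2025. Learning More Expressive General Policies for Classical Planning Domains. In *AAAI*. arXiv:2403.11734.

Tarski, A. 1941. On the Calculus of Relations. *Journal of Symbolic Logic*, 6(3).

ten Cate, B.; Funk, M.; Kimelfeld, B.; Lutz, C.; Schönherr, M.; and Soeteman, A. 2026. Expressive Power of Deep Homomorphism Networks over Relational Databases. arXiv:2605.22852.

Wilkie, A. J. 1996. Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function. *Journal of the American Mathematical Society*, 9(4).

Zhang, C.; Bengio, S.; Hardt, M.; Recht, B.; and Vinyals, O. 2017. Understanding Deep Learning Requires Rethinking Generalization. In *ICLR*.

Zhou, J.; Feng, J.; Wang, X.; and Zhang, M. 2023. Distance-Restricted Folklore Weisfeiler-Leman GNNs with Provable Cycle Counting Power. arXiv:2309.04941.
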